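# Rounds versus Bits in Distributed Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for federated and decentralized Direct Preference Optimization (DPO) give a squared gradient norm of order $R^{-1/2}$ after $R$ communication rounds. We determine how far this rate can be improved for log-linear policies. We prove that two clients who exchange $C$ bits in $R$ messages need $RC\ge\varepsilon^{-1+c}$ to reach squared gradient norm $\varepsilon$, for any fixed $c>0$. The bound holds for every randomized protocol, with unlimited local computation. The hard instances are finite preference datasets with horizon two, constantly many actions and polylogarithmic dimension. We also give a protocol that matches the whole trade-off, up to an arbitrarily small power of $\varepsilon$ and a polynomial in the dimension. With messages of polynomial length in the dimension, the optimal rate is therefore $R^{-2}$. It becomes $BR^{-3}$ when a minimizer lies within distance $B\le R$ of the reference. Over graphs of diameter $D$ with $M$-bit messages, the optimal number of rounds is $D+\sqrt{D/(M\varepsilon)}$, up to the same factors.

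## 1. Introduction

DPO (Rafailov et al., 2023) fits a policy directly to comparisons between trajectories. When different users hold the comparisons, training is limited by how often they can communicate and how much they can send.

Jiang (2026) formulated this problem for log-linear softmax policies and stated $\mathcal O(R^{-1/2})$ stationarity rates for two gradient methods, FedDPO and DecDPO. The lower bound in that work concerns local gradient updates, and its construction uses quadratics in place of preference losses. It leaves open what the DPO objective itself costs.

***Why does DPO need its own lower bound?*** A DPO loss is an average of nonnegative terms. Each term has a short description and equals $\log 2$ at the reference policy. A client can therefore summarize its whole objective by sending a sample of its data, which oracle lower bounds do not allow for. A valid lower bound must withstand every such encoding, and it must build its hard landscape from preference pairs of total probability one. These constraints turn out to determine the rate.

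**Contributions.** **A lower bound for all protocols.** We prove a trade-off between rounds and bits on actual DPO instances, for every distance scale $B$ (Theorem 5.2). **A matching protocol.** A sampled warm start followed by Taylor steps attains the trade-off (Theorem 5.1). **Federated and decentralized rates.** We obtain the optimal exponents of accuracy, bandwidth, number of clients and diameter (Corollary 5.3 and Theorem 6.1). **A horizon threshold.** Communication is polylogarithmic in $1/\varepsilon$ at horizon one and polynomial at horizon two.

## 2. Related Work

**Distributed nonconvex optimization.** The analysis of Jiang (2026) has been extended to personalized adapters by Jiang and Sarkar (2026). For general smooth objectives, oracle lower bounds typically rest on the chain construction of Carmon et al. (2020). Sun and Hong (2019) and Lu and De Sa (2021) obtain bounds of order $D/\varepsilon$ for gradient-based methods on networks. Tyurin (2026) incorporates bandwidth, for zero-respecting methods with data-independent sparsifiers. These results restrict the algorithm, use dimension polynomial in $1/\varepsilon$, and do not concern DPO losses.

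**Communication complexity.** Bit lower bounds for convex optimization go back to Tsitsiklis and Luo (1987). The closest work to ours is that of Babichenko, Dobzinski and Nisan (2019) on local search, and of Babichenko and Rubinstein (2020) on potential games. We borrow their plan of lifting a path-following problem and penalizing false reports of private information. Their players may hold arbitrary payoff functions, and they bound total communication only. The latter paper, which handles a continuous potential, leaves the exponent undetermined. We obtain matching exponents for every round budget within one fixed family of losses.

**Techniques.** Our hard problem is a form of pointer chasing (Nisan and Wigderson, 1993), lifted by a theorem of Chattopadhyay et al. (2021). Its landscape combines the monotone links of Carmon et al. (2020) with hierarchical checkpoints in the spirit of Bennett (1989). We also use auxiliary coordinates (Carreira-Perpiñán and Wang, 2014), Fourier approximation (Barron, 1993), and a network simulation in the style of Das Sarma et al. (2012). The protocol combines the sample-then-descend idea of Aldous (1983) with high-order models (Birgin et al., 2017). Brânzei and Li (2022) study round trade-offs for discrete local search in the query model.

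## 3. Problem Formulation and Preliminaries

**Notation.** Let $\psi(t)=\log(1+e^t)$, $0<\varepsilon\le1/4$ and $\delta=\sqrt\varepsilon$. Implied constants may depend on the inverse temperature $\beta$, the horizon $H$, the number of actions $|\mathcal A|$ and a fixed $c\in(0,1)$.

**Policy parameterization.** We take $\pi_\theta(u|s)\propto\exp(\theta^\top\phi(s,u))$ with $\theta\in\mathbb R^d$. The *environment* consists of the MDP, the features and the reference policy. It is known to all participants.

**Preference data model.** Client $i\in[N]$ holds a finite multiset $\mathcal D_i$ of pairs $(\tau^+,\tau^-)$. The two trajectories of a pair have length $H$ and share their initial state. With $\Delta_\theta=\log\pi_\theta(\tau^+)-\log\pi_\theta(\tau^-)$, the losses are
$$
l_\theta=\psi\big(-\beta(\Delta_\theta-\Delta_{\rm ref})\big),\qquad \mathcal L^i_\theta=\mathbb E_{\mathcal D_i}[l_\theta],\qquad \mathcal L_\theta=\frac1N\sum_{i=1}^N\mathcal L^i_\theta .
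$$

**Assumption 3.1 (Features and reference).** All features have norm at most $1$, and $\pi_{\rm ref}=\pi_{\theta^0}$.

**Assumption 3.2 (Distance to a minimizer).** For a known $B\in[1,\infty]$, some global minimizer of $\mathcal L$ lies within distance $B$ of $\theta^0$. The value $B=\infty$ means that nothing is assumed.

We write $\iota=\log\big(Nd(2+\|\theta^0\|)/\varepsilon\big)$ for the numerical precision.

**Performance metric.** A point is *$\varepsilon$-stationary* if $\|\nabla\mathcal L_\theta\|^2\le\varepsilon$. A protocol *succeeds* in an environment if it returns such a point with probability at least $1/2$ on all data satisfying Assumption 3.2. Protocols may use public randomness and arbitrary local computation.

**Federated model.** In each round the server sends at most $M$ bits to each client, and each client replies with at most $M$ bits. The server returns $\theta$.

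**Decentralized model.** The clients form a known connected graph of diameter $D\ge1$. In each round every edge carries at most $M$ bits in each direction. All clients return $\theta$.

**Two-party model.** Two clients exchange at most $R$ messages, of at most $C$ bits in total. One of them returns $\theta$.

**Remark 3.3 (Expected stationarity).** By Markov's inequality, our lower bounds also apply to the criterion $\mathbb E\|\nabla\mathcal L_\theta\|^2\le\varepsilon/2$. Our protocol fails with probability $\mathcal O(\varepsilon)$ and gradients are bounded, so it achieves $\mathbb E\|\nabla\mathcal L_\theta\|^2=\mathcal O(\varepsilon)$.

## 4. Auxiliary Technical Quantities

**Derivative bounds.** Let $Z_s(\theta)=\log\sum_u e^{\theta^\top\phi(s,u)}$. Up to a constant,
$$
\Delta_\theta=\sum_{h=1}^H\Big[\theta^\top\big(\phi(s_h^+,u_h^+)-\phi(s_h^-,u_h^-)\big)+Z_{s_h^-}(\theta)-Z_{s_h^+}(\theta)\Big].\tag{1}
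$$
The $k$-th derivative of $Z_s$ along a unit vector is a cumulant of a random variable in $[-1,1]$. Every derivative of $\psi$ is bounded. Hence, for each $k\ge1$,
$$
\|\nabla^k l_\theta\|\le L_k,\tag{2}
$$
where $L_k$ depends only on $k,\beta,H$. Moreover, the per-step scores are bounded martingale differences under $\pi_\theta$. All our instances therefore satisfy the smoothness, variance, heterogeneity and trajectory-mixing assumptions of Jiang (2026), with constants independent of $\varepsilon$.

**The role of the horizon.** For $H=1$ the partition functions in (1) cancel and $\mathcal L$ is convex. The ellipsoid method with rounded gradients, applied to $\mathcal L_\theta+\varepsilon\|\theta-\theta^0\|^2/32$, then needs only $\mathrm{poly}(d,\iota)$ bits per client. For $H\ge2$ the cost is governed by
$$
\Psi_B(x)=1+\min\{x^{1/2},(Bx)^{1/3}\}.
$$

## 5. Federated DPO

Our protocol first spends bits on finding a point near which little descent remains. It then spends rounds on that remaining descent. A radius $\varrho$ sets the balance.

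> **Algorithm 1.** Input: $\varrho\in[1,1/\delta]$. Set $p=\lceil1/c\rceil$, $\gamma=\delta\varrho/100$ and $r=r_0\delta^{1/p}$, for a small constant $r_0\in(0,1]$.
>
> 1. Public coins select $n$ independent uniform client indices. For each index, that client sends a uniformly drawn pair, with rounded features. Let $\hat{\mathcal L}$ be the average loss of the drawn pairs.
> 2. If $B\ge\varrho$, minimize $\hat{\mathcal L}_\theta+\delta\|\theta-\theta^0\|/100$ over $\|\theta-\theta^0\|\le101/\delta$. Otherwise minimize $\hat{\mathcal L}_\theta$ over $\|\theta-\theta^0\|\le B$. Let $\hat\theta$ be a solution with additive error at most $\gamma$, and set $\theta=\hat\theta$.
> 3. *(Taylor step.)* Broadcast $\theta$. Average the clients' rounded degree-$p$ Taylor polynomials at $\theta$, without constant terms, to obtain $P$. Let $\theta'$ minimize $P(\theta')+\frac\delta2\|\theta'-\theta\|$ over $\|\theta'-\theta\|\le r$.
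> 4. If $\|\theta'-\theta\|<r$, return $\theta'$. Otherwise set $\theta=\theta'$ and go to step 3.

**Theorem 5.1 (Upper bound).** *Under Assumptions 3.1 and 3.2, Algorithm 1 with*
$$
n=\Theta\Big(\frac{d\iota\min\{\varrho,B\}}{\varepsilon\varrho^2}\Big)
$$
*returns an $\varepsilon$-stationary point within $\mathcal O(\varrho\varepsilon^{-c})$ Taylor steps, with probability at least $1-\varepsilon$. Each pair takes $\mathcal O(d\iota)$ bits, and each Taylor step takes $\mathcal O(d^p\iota)$ bits per client.*

Thus about $R$ rounds suffice after an upload of about $1/(\varepsilon R\max\{1,R/B\})$ bits.

**Lower bounds.** Our main result shows that this exchange rate is optimal.

**Theorem 5.2 (Lower bound).** *Fix $\beta>0$ and $c\in(0,1)$, and let $m=\lceil40/c\rceil+2$. Let $(H,|\mathcal A|)$ be either $(2,2^m)$ or $(m+1,2)$. Suppose that $\varepsilon$ is sufficiently small, that $B\in[\varepsilon^{-c},\infty]$, and that the integers $1\le R\le C$ satisfy*
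$$
RC\,\max\{1,R/B\}\le\varepsilon^{-1+c}.\tag{3}
$$
*Then there is an environment satisfying Assumption 3.1 in which no two-party protocol with $R$ messages and $C$ bits succeeds. Its transitions are deterministic, $d\le\mathrm{polylog}(1/\varepsilon)$, and $\|\theta^0\|=\varepsilon^{-3/2}$.*

The instance hides a chain of $T\approx R$ keys, each among $W\approx C$ candidates. Every approximate stationary point, including every saddle, reveals the last key. Storing $TW$ table entries at gradient scale $\delta$ with separate preference pairs would take probability mass about $\delta TW$. By superposing the entries we use only about $\delta\sqrt{TW}$. Setting this mass to one gives $RC\approx1/\varepsilon$.

**Corollary 5.3 (Federated round complexity).** *Let $N\ge2$ and $x=1/(NM\varepsilon)$. In every environment satisfying Assumption 3.1, $\mathcal O((d\iota)^{\mathcal O(1)}\varepsilon^{-c}\Psi_B(x))$ rounds suffice. For $H,|\mathcal A|,B,\varepsilon$ as in Theorem 5.2, some environment of polylogarithmic dimension requires at least $\varepsilon^{c}\Psi_B(x)$ rounds.*

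Fix $N$ and let each message contain $\mathrm{poly}(d,\iota)$ bits. This covers finite-precision versions of FedDPO with any number of local steps and any form of drift correction. The corollary shows that, for $B=\infty$, the exponent in the rate $R^{-1/2}$ can be raised to any number below $2$ and to no number above $2$. The proofs are in Appendices A–C.

## 6. Decentralized DPO

On a graph, a Taylor step requires a full traversal of the network, while the sampled pairs can be pipelined. Rebalancing the two phases of Algorithm 1 gives the optimal result.

**Theorem 6.1 (Decentralized round complexity).** *Let $x=1/(DM\varepsilon)$. On every graph of diameter $D$ and in every environment satisfying Assumption 3.1, $\mathcal O((d\iota)^{\mathcal O(1)}\varepsilon^{-c}D\,\Psi_B(x))$ rounds suffice. For $H,|\mathcal A|,B,\varepsilon$ as in Theorem 5.2, some environment of polylogarithmic dimension requires at least $\frac13\varepsilon^{c}D\,\Psi_B(x)$ rounds on the path of diameter $D$. Here*
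$$
D\,\Psi_B(x)=D+\min\Big\{\Big(\frac{D}{M\varepsilon}\Big)^{1/2},\Big(\frac{BD^2}{M\varepsilon}\Big)^{1/3}\Big\}.
$$

The usual mixing matrix on a path has spectral gap $\Theta(D^{-2})$. For $B=\infty$, the accuracy-dependent term thus grows with the inverse fourth root of the gap. For optimal gradient methods on general smooth objectives, it grows with the inverse square root.

**Summary and Limitations.** The bounds match up to $\varepsilon^{\pm c}$ and a polynomial in $d\iota$ whose degree grows as $c$ decreases. They do not settle the case of dimension polynomial in $1/\varepsilon$, or the case $H=|\mathcal A|=2$. Algorithm 1 is not claimed to be computationally efficient. The lower bound is a worst-case statement: its reference policy is nearly deterministic in some states, and its labels are not drawn from a Bradley–Terry model.

## 7. Conclusion

From horizon two onward, the communication cost of stationarity in log-linear DPO is described by $RC\max\{1,R/B\}\approx1/\varepsilon$. The optimal federated and decentralized rates both follow from this relation. Better exponents require further assumptions on the data or the policy.

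## Impact Statement

This work is theoretical. Algorithm 1 transmits sampled preference pairs and provides no privacy. The lower bounds apply to private protocols as well.

## A. Auxiliary Lemma and Proof of the Upper Bound

Rounding features to $\mathcal O(\iota)$ bits per coordinate changes $\hat{\mathcal L}$ by at most $\gamma/4$ on the ball $\mathcal B=\{\|\theta-\theta^0\|\le101/\delta\}$. So the server can carry out step 2, and can choose $\hat\theta-\theta^0$ with $\mathcal O(\iota)$ bits per coordinate.

**Lemma A.1.** *With probability at least $1-\varepsilon$, every $\theta'$ within distance $\varrho$ of $\hat\theta$ satisfies $\mathcal L_{\theta'}\ge\mathcal L_{\hat\theta}-8\gamma$.*

*Proof.* Let $\varrho'=2\min\{\varrho,B\}$. For $\theta,\theta'\in\mathcal B$ at distance at most $\varrho'$, put $Y=l_\theta-l_{\theta'}$. Its positive and negative parts $Y_\pm$ lie in $[0,L_1\varrho']$. By Bernstein's inequality, the sample mean $\hat{\mathbb E}Y_\pm$ deviates by more than $\gamma(1+\mathbb EY_\pm)/2$ with probability at most $2\exp(-\Omega(n\gamma^2/\varrho'))$. The set of such $(\theta,\theta')$ has a net of mesh $\gamma/(20L_1)$ and size $e^{\mathcal O(d\iota)}$. With a large enough constant in $n$, it follows that with probability at least $1-\varepsilon$,
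$$
|\hat{\mathbb E}Y_\pm-\mathbb EY_\pm|\le\gamma(1+\mathbb EY_\pm)\quad\text{for all such }(\theta,\theta').\tag{4}
$$

Take $\theta=\hat\theta$. Comparison with $\theta^0$ shows that the objective of step 2 is at most $\log2+\gamma\le1$ at $\hat\theta$. If $B\ge\varrho$, then $\|\hat\theta-\theta^0\|\le100/\delta$, so every $\theta'$ in the statement lies in $\mathcal B$ and has $\hat{\mathbb E}Y\le2\gamma$. If $B<\varrho$, it suffices to take for $\theta'$ the minimizer in Assumption 3.2, and then $\hat{\mathbb E}Y\le\gamma$.

Losses are nonnegative, so $\hat{\mathbb E}Y_+\le\hat{\mathcal L}_{\hat\theta}\le1$. By (4), $\mathbb EY_+\le2$. If $\mathbb EY>0$, then also $\mathbb EY_-\le2$, and (4) gives $\mathbb EY\le\hat{\mathbb E}Y+6\gamma\le8\gamma$. ∎

**Proof of Theorem 5.1.** The polynomial $P$ has $\mathcal O(d^p)$ bounded coefficients. By (2), a small $r_0$ and $\mathcal O(\iota)$ bits per coefficient ensure $\|\nabla P-\nabla\mathcal L\|\le\delta/8$ on the ball of radius $r$.

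If $\theta'$ is interior, optimality gives $\|\nabla P(\theta')\|\le\delta/2$, so $\|\nabla\mathcal L_{\theta'}\|\le5\delta/8$. Otherwise $P$ decreases by at least $\delta r/2$, and $\mathcal L$ by at least $3\delta r/8$. Round the coordinates of $\theta'-\theta$ toward zero, to $\mathcal O(\iota)$ bits. This preserves $\varepsilon$-stationarity in the first case and a decrease of $\delta r/4$ in the second.

If the first $\lfloor\varrho/r\rfloor\ge\varrho/(2r)$ steps all continued, the loss would fall by at least $\delta\varrho/8>8\gamma$ within distance $\varrho$ of $\hat\theta$. Lemma A.1 excludes this, and $1/r=\mathcal O(\varepsilon^{-c})$. ∎

## B. Auxiliary Lemmas and Proof of the Lower Bound

Set $q=\lceil40/c\rceil$ and $b=\lceil\varepsilon^{-1/q}\rceil$. Asymptotics refer to $b\to\infty$, and $\tilde{\mathcal O}$ hides powers of $\log b$. Note that $1/\delta$ is polynomial in $b$.

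Let $T=2^{J+1}-1$ be the least number of this form with $T\ge R+3$. Let $W=K_0C$ for a large integer constant $K_0\ge8$, so that $T\le7R\le W$. Put
$$
B_j=\min\{2^j,B/b^8\}\ge1\qquad(0\le j\le J).
$$
Since $\varepsilon^c=\mathcal O(b^{-40})$, condition (3) gives
$$
\delta\sqrt{TW\,2^j/B_j}\le b^{-15}\qquad(0\le j\le J).\tag{5}
$$
In particular, $\delta T\le b^{-15}$ and $TW\le b^q$.

### B.1 Functions represented by preference data

A *switch* is a function $\log(e^f+e^{f'})$ with $f,f'$ affine. Every affine function is a switch, and so is $\psi(f)$. A *unit* is a function $\psi(-\beta\omega)$, where $\omega$ is a sum of at most $q+1$ switches. A *mixture* is a finite combination of units with nonnegative rational weights. Its *mass* is the sum of the weights. Its *slope* and *intercept* are the maxima of $\|\nabla f\|$ and $|f(0)|$ over all its affine functions.

**Lemma B.1.** *Let $U_1,U_2$ be mixtures on $\mathbb R^{d-2}$ with mass $o(1/b)$, slope at most $1/b$, intercept $\mathcal O(B_Jb^5)$, and $U_i(0)=o(1)$. Write $\theta=(\vartheta,\alpha,t)$, and set $\theta^0=(0,0,\delta^{-3})$ and $\alpha^*=B_Jb^7$. For either choice of $(H,|\mathcal A|)$, one can build a dataset $\mathcal D_i$ from $U_i$ alone so that every $\varepsilon$-stationary point satisfies*
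$$
\|\nabla(U_1+U_2)(\vartheta)\|\le3\delta,\qquad \alpha^*\le\alpha\le3\alpha^*,\qquad|t-\delta^{-3}|\le1 .
$$

*Proof.* **Realizable margins.** Let $\omega^+$ and $\omega^-$ each be a sum of $m=q+2$ switches, whose functions are linear with norm $\mathcal O(1/b)$. We construct a pair with $\Delta_\theta=\omega^--\omega^+$. Shorter sums can be padded with constant switches, which cancel against the reference.

The trajectories take different actions at a fresh initial state. If $|\mathcal A|=2$, then $\tau^\pm$ next visits $m$ states whose functions $Z_s$ are the switches of $\omega^\pm$. If $H=2$, it visits one state with $2^m$ actions. Each action selects one linear function from every switch and has their sum as its logit, so that $Z_s=\omega^\pm$. In both cases, let the feature of the first action of $\tau^\pm$ be minus the sum of the features of its later actions. The linear terms in (1) then cancel. All features have norm $\mathcal O(1/b)\le1$.

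**The data.** For a unit $\psi(-\beta\omega)$ of $U_i$, let $h=\omega(0)$ and $\kappa=(|h|+b)/\alpha^*=\mathcal O(b^{-2})$. Define $g$ by $\psi(g)=\max\{|h|,\delta^2\}$, so that $g\le|h|+1$ and $|g|=\mathcal O(B_Jb^5)$. With the weight of the unit, include a pair with margin
$$
\Delta_\theta=\omega(\vartheta)-\operatorname{sgn}(h)\,\psi(g-\kappa\alpha),\qquad\operatorname{sgn}(0)=1,
$$
in which every constant term $a$ of an affine function is replaced by $a\delta^3t$. The new coefficients of $t$ are $\mathcal O(\delta^2)$, and $\Delta_{\theta^0}=\mathcal O(\delta^2)$.

Add four pairs with margins $t/b$, $-t/b$, $\alpha/\alpha^*$ and $-\alpha/\alpha^*$. Give them weights $1/8$, $1/8$, $1/4$ and $w$, where $w$ is a fixed rational with $e^{-3\beta}<4w<e^{-\beta}$. Put the remaining weight on a pair with constant margin. All weights are rational, so they define a finite multiset.

**The coordinate $t$.** If $|t-\delta^{-3}|>1$, the first two added pairs have a combined $t$-derivative of magnitude $\Omega(b^{-2})$. All other pairs contribute $\mathcal O(\delta^2)$. Such a point is not $\varepsilon$-stationary.

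**The coordinate $\alpha$.** The other two added pairs sum to a convex function of $\alpha$. Its derivative is $-\Omega(1/\alpha^*)$ for $\alpha\le\alpha^*$ and $\Omega(1/\alpha^*)$ for $\alpha\ge3\alpha^*$. A pair with $h\ge0$ has nonpositive $\alpha$-derivative. A pair with $h<0$ has $\alpha$-derivative at most
$$
\beta\kappa\le\big(\psi(-\beta h)+\beta b\big)/\alpha^*.
$$
The weighted sum of these bounds is $o(1/\alpha^*)$ by the hypotheses on the mass and on $U_i(0)$. Since $\delta=o(1/\alpha^*)$, stationarity forces $\alpha\ge\alpha^*$. There $\psi(g-\kappa\alpha)$ and its derivative are $\mathcal O(e^{-b})$, which forces $\alpha\le3\alpha^*$ as well.

In this range of $(\alpha,t)$, all affine functions of $\vartheta$, and the margins $\Delta_\theta-\Delta_{\theta^0}$, are within $\mathcal O(\delta^2)$ of those of the original units. This holds uniformly in $\vartheta$. Hence $\nabla_\vartheta\mathcal L=\frac12\nabla(U_1+U_2)+\mathcal O(\delta^2)$. ∎

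The next lemma supplies the square-root saving. Units are nonnegative, so representing a signed function leaves a baseline. We arrange for that baseline to be constant.

**Lemma B.2.** *Let $f(x',x'')$ be smooth on $\mathbb R^k\times\mathbb R^{k'}$, with $0\le k\le q$ and $1\le k'\le q+1$. Suppose that $f$ and its derivatives of each fixed order are $\mathcal O(1)$. Suppose also that $f$ vanishes unless $x''$ lies in a box of volume $\Lambda\in[1,b^{\mathcal O(1)}]$. Then there are a constant $A=\mathcal O(\sqrt\Lambda)$ and a mixture $U$ such that*
$$
\|U-f-A\|_{C^1([-2b,2b]^{k+k'})}\le\delta^2 .
$$
*The mixture has mass $\mathcal O(\sqrt\Lambda)$, slope at most $b^{k+4}$ and intercept $\mathcal O(b^{k+5})$.*

*Proof.* **Fourier decomposition.** Write $f(x',x'')=\int\hat f(x',\xi)e^{i\langle\xi,x''\rangle}d\xi$. For each fixed $n$, Cauchy–Schwarz and Plancherel give
$$
\sup_{x'}\int(1+\|\xi\|)^n\big(|\hat f|+\|\nabla_{x'}\hat f\|\big)\,d\xi=\mathcal O(\sqrt\Lambda).\tag{6}
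$$
Taking $n$ large, we may restrict all integrals to $\|\xi\|\le b$ at a cost of $o(\delta^2)$ in $C^1$. Define $f_\xi(x',t)=\operatorname{Re}[\hat f(x',\xi)e^{it}]$ on $\mathbb R^{k+1}$. Its derivatives of each fixed order are $\mathcal O(\Lambda)$.

**A kernel.** Let $\lambda=b^{k+3}$ and $\eta=b^{-1/(q+2)}$, and set
$$
K(u)=\psi\Big(\beta\Big[\lambda\eta-\sum_{i=1}^{k+1}\log(e^{\lambda u_i}+e^{-\lambda u_i})\Big]\Big).
$$
For $\|u\|_1\le\eta/2$ we have $K=\Omega(\lambda\eta)$. Thus $Z:=\int K=\Omega(\lambda\eta^{k+2})=\Omega(b^{k+2})$. For $\|u\|_1\ge2\eta$ we have $K\le e^{-\beta\lambda\|u\|_1/2}$, and everywhere $\|\nabla K\|=\mathcal O(\lambda)K$. Let $\mathcal K$ be convolution with the probability density $K/Z$. This density has first absolute moment $\mathcal O(\eta)$, so $\|(I-\mathcal K)h\|_{C^s}=\mathcal O(\eta)\|h\|_{C^{s+1}}$ for smooth $h$.

For a large constant $n$, put $\rho_\xi=\sum_{s<n}(I-\mathcal K)^sf_\xi$. Then $\mathcal K\rho_\xi=f_\xi-(I-\mathcal K)^nf_\xi$, and the last term is $\mathcal O(\eta^n\Lambda)$ in $C^1$. Therefore
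$$
\int(\mathcal K\rho_\xi)(x',\langle\xi,x''\rangle)\,d\xi=f(x',x'')+o(\delta^2)\quad\text{in }C^1 .
$$

**Removing signs.** Regard $|\hat f(\cdot,\xi)|$ as a function of $(x',t)$, and let $A_\xi=\sum_{s<n}(I+\mathcal K)^s|\hat f(\cdot,\xi)|$. Then $A_\xi\ge|\rho_\xi|$, and $A_\xi$ does not depend on $t$. By (6), $\int A_\xi\,d\xi\le A$ everywhere, for a constant $A=\mathcal O(\sqrt\Lambda)$. Increase all the $A_\xi$ by a common function of $x'$ so that $\int A_\xi\,d\xi\equiv A$. Since $\mathcal KA_\xi$ does not depend on $t$ either, $\int(\mathcal KA_\xi)(x',\langle\xi,x''\rangle)\,d\xi=A$. Consequently,
$$
\frac1Z\iint(\rho_\xi+A_\xi)(\zeta)\;K\big((x',\langle\xi,x''\rangle)-\zeta\big)\,d\zeta\,d\xi=f+A+o(\delta^2)\quad\text{in }C^1 .
$$
The left side is an integral of units against a nonnegative density.

**Counting.** Restrict $\zeta$ to $[-3b,3b]^k\times[-3k'b^2,3k'b^2]$. On the cube of the statement, this causes an exponentially small error. The mass is now at most $2A\cdot\mathcal O(b^{k+2})/Z=\mathcal O(\sqrt\Lambda)$. The slope is at most $\lambda b$ and the intercept is $\mathcal O(\lambda b^2)$. The integrand is a continuous $C^1$-valued function on a compact set, so a fine Riemann sum with rational weights gives $U$. ∎

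### B.2 A hard chain

List the $T$ nodes of the complete binary tree of height $J$ in post-order: left subtree, right subtree, root. Leaves have height $0$. The children of $\nu$ are $\nu0$ and $\nu1$. Each node has a key $w_\nu\in[W]$, and the first node has key $1$.

For each height $j<J$, create two *registers*, which are variables in $[-1,b]^q$. One serves all left children of that height and the other serves all right children. The root has its own register.

Let $q_j$ be the least integer with $b^{q_j}\ge2^{J-j}W$. Then $1\le q_j\le q$ and $b^{q_j}\le b\,2^{-j}TW$. Within a register of height $j$, give the pairs $(\nu,w)$ distinct public *addresses* in $\{0,\dots,b-1\}^{q_j}\times\{0\}^{q-q_j}$. Let $p_\nu$ be the address of $(\nu,w_\nu)$.

A string $z$ contains one record for each $(\nu,w)$. The record of $(\nu,w_\nu)$ consists of a flag equal to $1$ and the binary digits of $p_{\nu'}$, where $\nu'$ is the next node in the list. For the root these digits are zero. All other records are zero.

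The two clients hold $X$ and $Y$, with $z_i=\langle X_i,Y_i\rangle\bmod2$ and $X_i,Y_i\in\{0,1\}^{n_0}$. Here $n_0$ is a large constant multiple of $\log(1/\varepsilon)$. We use the following inner-product case of Theorem 5.1 in Chattopadhyay et al. (2021, arXiv numbering).

> Suppose that $n_0$ exceeds a sufficiently large absolute constant times $\log|z|$. For every public-coin protocol with $R'$ rounds and $C'\le2n_0|z|$ bits, there is a randomized algorithm that queries $\mathcal O(C'/n_0+1)$ bits of $z$ in at most $R'$ parallel batches. For every $z$, its output is within total variation distance $2^{-\Omega(n_0)}$ of the protocol's transcript on a uniformly random $(X,Y)$ consistent with $z$.

**Lemma B.3.** *No protocol with $R$ messages and $C$ bits finds the key of the root with probability at least $1/2$ on all such inputs.*

*Proof.* Append a message announcing the answer, and apply the quoted theorem. We obtain an algorithm with at most $R+1\le T-2$ batches and success probability at least $1/2-o(1)$. It makes $Q=\mathcal O(C)$ queries, with an absolute implied constant.

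Number the nodes $1,\dots,T$, draw $w_2,\dots,w_T$ independently and uniformly, and fix the coins. Consider a modified run in which batch $i$ receives the answer zero for all records of nodes later than $i$, and which stops after $Q$ queries. In this run, batch $i$ depends only on $w_1,\dots,w_i$. Each of its queries to a later node $t$ therefore hits the record $(t,w_t)$ with probability $1/W$. The true and modified runs thus differ with probability at most $Q/W$.

The modified output is independent of $w_T$. So the success probability is at most $(Q+1)/W$, which is at most $1/4$ for large $K_0$. This is a contradiction. ∎

### B.3 The landscape

Fix smooth nonincreasing functions $V,S:[0,\infty)\to[0,1]$, constant near $0$, such that:

- $V=1$ on $[0,0.1]$ and $V=0$ on $[0.2,\infty)$;
- $S'\le-1$ on $[0.1,0.2]$ and $S=0$ on $[0.3,\infty)$.

Let $r_\nu$ be the distance from the register of $\nu$ to $p_\nu$. With $\bar G=4qb^2$, put $V_\nu=V(r_\nu)$, $S_\nu=S(r_\nu)$ and $G_\nu=\bar G-r_\nu^2\in[0,\bar G]$. Define a reward by $F_\nu=G_\nu$ for leaves and, at height $j\ge1$, by
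$$
\begin{aligned}
Q_\nu&=F_{\nu0}+V_{\nu0}\big(F_{\nu1}+2^jV_{\nu1}G_\nu\big),\\
F_\nu&=2^jS_\nu+\bar Q_jV_\nu+(1-V_\nu)Q_\nu,\qquad \bar Q_j=2j\,2^j\bar G .
\end{aligned}
$$
Once $V_\nu=1$, the reward $F_\nu$ no longer depends on lower registers, so they can be reused. Induction on $j$ gives $0\le Q_\nu\le\bar Q_j$ and $0\le F_\nu\le(2j+1)2^j\bar G$.

Let $\partial_\mu$ be the derivative along the unit vector that moves the register of $\mu$ straight toward $p_\mu$.

**Lemma B.4.** *If $r_\nu>0.1$, then some node $\mu$ in the subtree of $\nu$, of height $i$, has $r_\mu>0.1$ and $\partial_\mu F_\nu\ge2^i/5$. If also $r_\nu\le0.2$, one can take $\mu=\nu$.*

*Proof.* We use induction on the height $j$ of $\nu$. We have $\partial_\nu V_\nu\ge0$, $\partial_\nu S_\nu\ge0$ and $\partial_\nu G_\nu=2r_\nu\ge1/5$. This settles leaves. For internal $\nu$,
$$
\partial_\nu F_\nu=2^j\partial_\nu S_\nu+(\bar Q_j-Q_\nu)\partial_\nu V_\nu+2^j(1-V_\nu)V_{\nu0}V_{\nu1}\partial_\nu G_\nu,\tag{7}
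$$
and all three terms are nonnegative. If $r_\nu\le0.2$, the first is at least $2^j$. Otherwise $V_\nu=0$, and there are three cases.

*Case 1: $r_{\nu0}>0.1$.* Take the node $\mu$ given by induction for $\nu0$. If $\mu\ne\nu0$, then $r_{\nu0}>0.2$, and the second summand of $Q_\nu$ stays zero during the move. If $\mu=\nu0$, that summand changes only through $V_{\nu0}$, so it does not decrease. In both cases $\partial_\mu F_\nu\ge\partial_\mu F_{\nu0}$.

*Case 2: $r_{\nu0}\le0.1<r_{\nu1}$.* Take the node $\mu$ given by induction for $\nu1$. Its register is not that of $\nu0$, and $V_{\nu0}=1$, so $F_{\nu0}$ is unchanged by the move. Also $\partial_\mu V_{\nu1}\ge0$. Hence $\partial_\mu F_\nu\ge\partial_\mu F_{\nu1}$.

*Case 3: $r_{\nu0},r_{\nu1}\le0.1$.* Take $\mu=\nu$. The last term of (7) is at least $2^j/5$. ∎

We next compute the reward from pieces that are each known to one client. Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/3]$ and $0$ on $[1/2,\infty)$. A *lookup* on a register $a$ is either a rescaled coordinate $(a_i+1)/(2b)$, or a function
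$$
\sum_pc_p\,\chi(\|a-p\|),\qquad\chi\in\{V,S,\chi_0\}.
$$
The sum runs over the addresses of the register, and the bits $c_p$ are all known to one client. A *gate* is a polynomial of degree at most two that maps $[0,1]^2$ into $[0,1]$. Its coefficients are necessarily $\mathcal O(1)$. Gates include products, complements, convex combinations and $(y-y')^2$, which is XOR on bits. A *formula* is a binary tree with lookups at its leaves and gates elsewhere.

**Lemma B.5.** *We have $F_{\rm root}=\Gamma\sum_{j=0}^J2^jg_j$ for a number $\Gamma=\tilde{\mathcal O}(b^2)$. Each $g_j$ is a formula of depth $\mathcal O(\log\log b)$ that reads only registers of height at least $j$. Only the bits $c_p$ depend on the input.*

*Proof.* Let $\Pi_\nu$ be the product of $1-V_\mu$ over the proper ancestors $\mu$ of $\nu$, and of $V_\mu$ over the left siblings $\mu$ of $\nu$ and of its ancestors. Expanding the recursion, with $j$ the height of $\nu$, gives
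$$
F_{\rm root}=\sum_{\nu\text{ internal}}\Pi_\nu\big[2^jS_\nu+\bar Q_jV_\nu+2^j(1-V_\nu)V_{\nu0}V_{\nu1}G_\nu\big]+\sum_{\nu\text{ leaf}}\Pi_\nu G_\nu .
$$
Assign the four types of term to the levels $j$, $j$, $j-1$ and $0$, respectively. A term of level $i$ reads only registers of height at least $i$. It is a coefficient of size $\tilde{\mathcal O}(2^ib^2)$ times a product of factors in $[0,1]$.

Define the *anchor* of a term to be $\nu$ for the first two types, and the predecessor of $\nu$ in the list for the last two. Every term except that of the first leaf has an anchor $\mu$, and contains $V_\mu$ or $S_\mu$ as a factor. Group the terms by type and by the register of the anchor, keeping the first leaf separate. There are $\mathcal O(J)$ groups. Within a group the coefficient is fixed, and at most one term is nonzero at any point. It suffices to compute the product in that term by a formula.

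Suppose a register is within $1/3$ of an address. Lookups with $\chi_0$ then return exact bits of $X$, of $Y$, and of any public function of that address. Balanced formulas compute inner products from these bits, and hence the flag and the digits of the record. For a node $\mu$ specified in binary, with register $a$,
$$
V_\mu=\Big(\sum_pV(\|a-p\|)\Big)\cdot\mathrm{flag}\cdot\mathbf 1[\text{the nearby address belongs to }\mu],\tag{8}
$$
and likewise for $S_\mu$. If $a$ is not within $1/3$ of an address, the first factor vanishes. So (8) holds whatever the Boolean subformulas return.

Now compute a group as follows. Its anchor factor is given by the first two factors of (8), with $V$ or $S$ as appropriate. When this is nonzero, the anchor's register identifies the term. For every other register, public lookups on the anchor's register supply a node $\mu$ and two bits $e,e'$. The factor
$$
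\big(1-e(1-V_\mu)\big)\big(1-e'V_\mu\big)
$$
then selects $1$, $V_\mu$ or $1-V_\mu$, as the term requires.

For the last two types, the register $a$ of $\nu$ is fixed within the group, and the anchor's record supplies the digits of $p_\nu$. Each number $(p_{\nu,i}+1)/(2b)$ is a convex combination of these digits and constants. The factor $G_\nu/\bar G$ is one minus the average over $i$ of the squared differences between these numbers and $(a_i+1)/(2b)$. For the first leaf, the nodes and the address are public constants.

Every product, parity, equality test and convex combination above has $\mathcal O(\log b)$ inputs, and they are nested to constant depth. Finally, for a large enough $\Gamma=\tilde{\mathcal O}(b^2)$, each $g_j$ is a convex combination of zero and the group formulas of level $j$. ∎

### B.4 Proof of Theorem 5.2

**Construction.** Give each vertex $v$ of each formula $g_j$ a variable $y_v\in[-1,2]$ of *level* $j$. The level of a register coordinate is the height of its register. Let $x=(a,y)$ collect all variables, and let $\mathcal X$ be the box of their ranges. Its dimension is $\tilde{\mathcal O}(1)$. For a coordinate of level $j$, set $\vartheta_i=B_jb^5x_i$.

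Let $f_v$ be the lookup at $v$, or the gate at $v$ applied to the variables of its children. Multiply gates and rescaled coordinates by smooth cutoffs that equal one on their original domains. Choose the cutoffs so that $f_v\in[-1/4,5/4]$, all derivatives are $\mathcal O(1)$, and the support extends by at most $1$. Define
$$
P_j=-y_{{\rm out}(j)}+\frac{b^3}2\sum_{v\in g_j}(y_v-f_v)^2,\qquad\Phi=\delta b^8\sum_{j=0}^J2^jP_j,
$$
where ${\rm out}(j)$ is the output vertex of $g_j$.

On $\mathcal X$, the function $\Phi$ is a sum of $\tilde{\mathcal O}(1)$ terms $\delta b^{11}2^jf$. Here $f$ is one of $-b^{-3}y_v$, $y_v^2/2$ and $f_v^2/2-y_vf_v$, multiplied by a fixed cutoff in $y_v$ that equals one on $[-1,2]$. Each $f$ is known to one client and depends on at most $q+1$ coordinates, all of level at least $j$. Its support lies in a box with at most $q_j$ *long* sides of length $\mathcal O(b)$, and other sides of length $\mathcal O(1)$.

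Apply Lemma B.2 to $f$. Let $x'$ consist of $k$ long coordinates, with $k$ as large as possible subject to $b^k\le B_j$. Since $2^jB_j\le TW$,
$$
\Lambda=\mathcal O\big(\max\{1,b^{q_j+1}/B_j\}\big)=\mathcal O\big(b^2TW/(2^jB_j)\big).
$$
Multiply the mixture by $\delta b^{11}2^j\le1$, and perturb its weights negligibly to keep them rational. By (5), its mass and its value at $0$ are
$$
\mathcal O\big(\delta b^{11}2^j\sqrt\Lambda\big)=\mathcal O\big(\delta b^{12}\sqrt{TW2^j/B_j}\big)=\mathcal O(b^{-3}).\tag{9}
$$
In the coordinates $\vartheta$, its slope is at most $b^{k+4}/(B_jb^5)\le1/b$ and its intercept is $\mathcal O(B_Jb^5)$.

For each coordinate $x_i$, of level $j$ and range $[x_-,x_+]$, add a *wall*
$$
b^{-2}\Big[\psi\big(\beta B_jb^4(x_i-x_+)\big)+\psi\big(\beta B_jb^4(x_--x_i)\big)\Big].
$$
It obeys the same slope and intercept bounds. It is convex and symmetric about the midpoint of the range. At distance at least $1/2$ inside the range, it and its derivative are exponentially small. Let $E$ be the sum of the walls. Its mass is $\tilde{\mathcal O}(b^{-2})$.

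Let $U_2$ collect the mixtures that depend on $Y$. Let $U_1$ collect all the others, including $E$. Lemma B.1 converts these into datasets. The environment is the union of the states built for all of the finitely many inputs, so it does not depend on the input.

Now fix a valid input $(X,Y)$ and any $\varepsilon$-stationary point.

**The point lies in $\mathcal X$.** If a coordinate is outside its range, its wall has $\vartheta_i$-derivative of magnitude $\Omega(b^{-3})$. By (9) and the slope bound, all other units contribute $\tilde{\mathcal O}(b^{-4})$. This contradicts the bound $3\delta$ of Lemma B.1. So $x\in\mathcal X$, where Lemma B.2 applies. For each coordinate of level $j$ we obtain
$$
|\partial_{x_i}(\Phi+E)|=\mathcal O(\delta B_jb^5)\le\delta b^82^j\cdot\mathcal O(b^{-3}).\tag{10}
$$

**The auxiliary variables compute the formulas.** Put $e_v=b^3(y_v-f_v)$. If $v$ has parent $w$, then $\partial_{y_v}P_j=e_v-e_w\partial_{y_v}f_w$. At the output, the derivative is $e_v-1$. We show from the output downward that
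$$
e_{{\rm out}(j)}=1+\mathcal O(b^{-3}),\qquad e_v=e_w\,\partial_{y_v}f_w+\mathcal O(b^{-3}).\tag{11}
$$
The depth is $\mathcal O(\log\log b)$, so the relations above $v$ imply $|e_w|=\tilde{\mathcal O}(1)$. If $y_v>3/2$, then $e_v\ge b^3/4$ and the wall derivative is nonnegative, contradicting (10). The case $y_v<-1/2$ is symmetric. Thus the wall derivative is exponentially small, and (10) yields (11) at $v$.

It follows that $y_v-f_v=\tilde{\mathcal O}(b^{-3})$ for all $v$. Passing upward through the formula, each $y_v$ is within $\tilde{\mathcal O}(b^{-3})$ of the exact value of its subformula at $a$. Passing downward with (11), each $e_v$ is within $\tilde{\mathcal O}(b^{-3})$ of the product of the exact gate derivatives on the path from $v$ to the output. By the chain rule,
$$
\nabla_aP_j=-\sum_{v\text{ leaf}}e_v\nabla f_v=-\nabla g_j(a)+\tilde{\mathcal O}(b^{-3}).\tag{12}
$$

**The point reveals the last key.** Suppose that $r_{\rm root}>0.1$, and take the node $\mu$, of height $i$, from Lemma B.4. Only formulas of level $j\le i$ read its register. Lemma B.5 and (12) give
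$$
\partial_\mu\Phi\le-\delta b^82^i\Big(\frac1{5\Gamma}-\tilde{\mathcal O}(b^{-3})\Big).
$$
The address $p_\mu$ is at least $1$ inside every wall. Moving toward it therefore decreases every wall whose derivative is not exponentially small. So $\partial_\mu E\le e^{-\Omega(b)}$. Since $\Gamma=\tilde{\mathcal O}(b^2)$, this contradicts (10). Hence rounding the root register gives $p_{\rm root}$.

**Conclusion.** Every $\varepsilon$-stationary point satisfies
$$
\|\theta-\theta^0\|\le\tilde{\mathcal O}(B_Jb^6)+3B_Jb^7+1\le B_Jb^8\le B.
$$
From any starting point, gradient descent with step $1/L_2$ reaches such a point without increasing the loss. The infimum of $\mathcal L$ is therefore attained in the ball of radius $B_Jb^8$, and Assumption 3.2 holds. A successful protocol would find the key of the root with probability at least $1/2$, contradicting Lemma B.3. ∎

## C. Proofs of the Federated and Decentralized Rates

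For either upper bound, take
$$
\varrho=\max\big\{1,\min\{x^{1/2},(Bx)^{1/3}\}\big\}\le1/\delta.
$$
Then $x\min\{\varrho,B\}/\varrho^2\le\varrho\le\Psi_B(x)$, so Algorithm 1 uploads $\mathcal O((d\iota)^2\varrho/(\varepsilon x))$ bits in step 1.

For either lower bound, take $k=\lfloor\varepsilon^c\Psi_B(x)\rfloor$. If $k\ge1$, then $k\le2\varepsilon^c\min\{x^{1/2},(Bx)^{1/3}\}$, and hence
$$
\frac{k^2\max\{1,k/B\}}{\varepsilon x}=\mathcal O(\varepsilon^{-1+2c}).
$$
Theorem 5.2 therefore gives an environment with the following property:

> (∗) No two-party protocol with $2k$ messages and $2k/(\varepsilon x)$ bits succeeds at accuracy $3\varepsilon$.

If $k=0$, property (∗) follows from the case $R=C=1$.

In both reductions, we give copies of $\mathcal D_1$ and $\mathcal D_2$ to two groups of equal size, each containing at least $N/3$ clients. Any other client gets a pair with constant loss. The global gradient is then the two-party gradient times a factor of at least $2/3$. So the minimizers are unchanged, and an $\varepsilon$-stationary point is $3\varepsilon$-stationary for the two-party loss.

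**Proof of Corollary 5.3.** Here $1/(\varepsilon x)=NM$. By a Chernoff bound, with probability at least $1-\varepsilon$ each client is drawn $\mathcal O(n/N+\iota)$ times. Step 1 then takes $\mathcal O((d\iota)^2\varrho)$ rounds. Each Taylor step takes $\mathcal O(d^p\iota)$ rounds, so Theorem 5.1 gives the upper bound.

For the lower bound, use groups of size $\lfloor N/2\rfloor$. The second party simulates the second group, and the first party simulates the server and all other clients. Then $k$ rounds cost $2k$ messages and at most $2kNM$ bits. By (∗), at least $k+1\ge\varepsilon^c\Psi_B(x)$ rounds are needed. ∎

**Proof of Theorem 6.1.** Here $1/(\varepsilon x)=DM$. Let the root of a breadth-first tree act as the server. A node at depth $t$ starts forwarding the sampled bits of its subtree in round $D-t+1$. Its children start one round earlier, so by induction it can send $M$ bits per round until it is done. The schedule is public because the sampled client indices are public. Step 1 thus takes $D+\mathcal O((d\iota)^2D\varrho)$ rounds. A Taylor step consists of a broadcast and a summation along the tree, and takes $\mathcal O(Dd^p\iota)$ rounds. A final broadcast completes the upper bound.

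For the lower bound, take the path on $N=D+1$ nodes. Let the groups be the first and the last $s=\lceil N/3\rceil$ nodes. Their distance is $g=N-2s+1$, and $D/3\le g\le D$. The first party maintains the states of nodes $1,\dots,N-s$, and the second those of nodes $s+1,\dots,N$.

Consider a block of $g$ rounds. The messages that node $s$ sends during the block depend only on the states, at the start of the block, of nodes within distance $g-1$ of it. The first party knows these states. It sends the second party all of the at most $gM$ bits that node $s$ passes to the right. The second party does the same for the bits that node $N-s+1$ passes to the left. Each party can now advance all its nodes by $g$ rounds.

Thus $k$ blocks cost $2k$ messages and at most $2kDM$ bits. The first party can then simulate node $1$ for $g-1$ further rounds without communication. By (∗), a successful protocol needs at least $(k+1)g\ge\frac13\varepsilon^cD\,\Psi_B(x)$ rounds. ∎
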